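\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=red,urlcolor=blue]{hyperref}

\newtheorem*{thmA}{Theorem A}
\newtheorem*{thmB}{Theorem B}
\newtheorem*{problem}{Problem}
\newtheorem*{question}{Question}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\sfM}{\mathsf{M}}
\newcommand{\wh}[1]{\widehat{#1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\keywords{Phase retrieval, LCA groups, short-time Fourier transform, lattices, Lipschitz stability, modulation spaces.}
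\subjclass[2020]{43A70, 42C15, 46E30, 94A20}

\begin{document}

\title[STFT phase retrieval on lattices for $p<2$]{STFT phase retrieval on lattices in LCA groups: uniqueness and global weak-type stability for $p<2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
No square integrable window allows phase retrieval in $L^2$ from lattice samples of the short-time Fourier transform, and the problem is never uniformly stable in the usual norms. We show that both obstructions can be overcome below the exponent $2$. Let $G$ be a second countable locally compact abelian group, $1\le p<2$, and $\Lambda$ a closed non-compact subgroup of $G\times\wh G$, for instance a lattice of any density in $\R^{2d}$. We construct $g\in L^2(G)$ such that the map sending $f$ to $|V_gf|$ on $\Lambda$ is bi-Lipschitz on the whole modulation space $M^p(G)$ modulo global phases, when the data are measured in weak $L^p$ with a logarithmic correction. The same holds for $L^p(G)$ when $\Lambda\subseteq G\times\{0\}$. For $2\le p<\infty$ and $G$ infinite, no window in the dual of $M^p(G)$ gives uniqueness on a proper closed subgroup, or a bi-Lipschitz bound in any function norm.
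\end{abstract}

\maketitle

\section{Introduction}

In ptychography and in audio processing one has access to the modulus of a short-time Fourier transform (STFT), but not to its phase. The basic questions are whether regularly spaced samples of this modulus determine the signal, and whether they do so stably.

Throughout the paper, $G$ is an infinite, second countable, locally compact abelian (LCA) group with dual $\wh G$. The STFT of $f$ with window $g$ is
$$V_gf(x,\xi)=\int_G f(t)\,\overline{g(t-x)}\,\overline{\langle t,\xi\rangle}\,dt,\qquad (x,\xi)\in G\times\wh G .$$
Its modulus does not change when $f$ is multiplied by a \emph{global phase} $\tau\in\T$. Two negative results have shaped the study of the inverse problem.

The first concerns uniqueness. Grohs and Liehr \cite{GL1,GL2} proved that no window $g\in L^2(\R)$ and no lattice allow phase retrieval in $L^2(\R)$, and they extended this to large classes of lattices in higher dimensions. See \cite{AW} for the Gaussian window. Accomazzo, Carando, Nores, Paternostro and Velazquez \cite[Section 5]{ACNPV} found the same obstruction in LCA groups, for samples on $G\times\Gamma$ with $\Gamma$ a proper closed subgroup of $\wh G$. Positive results on lattices therefore use several windows \cite{GLR} or special signals, such as compactly supported functions and elements of Gaussian shift-invariant spaces \cite{GL3,GLS}. The possibility of dropping the support condition is raised in \cite[Section 8.3]{Phasebook}. In $L^2(\R^d)$ one can instead give up the lattice and use a suitable uniformly discrete set \cite{DGLT}. For a large class of LCA groups and compact sets $K$, phase retrieval in $L^2(K)$ from uniformly discrete samples was obtained in \cite{ACNPV} by means of random windows.

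The second concerns stability. Phase retrieval from a frame of an infinite-dimensional space is never uniformly stable \cite{CCD,AG}. The known Lipschitz estimates for the STFT have constants that depend on the signal \cite{GR,BDPRT}, and these constants are infinite on a dense set \cite{APTW}. Uniform estimates have been obtained for certain subspaces of function spaces \cite{CDFF,CPT,FOPT}, and for specially designed frames on nonlinear sets \cite{FT}. We know of none for the STFT on an infinite-dimensional linear space. This leads to the following problem.

\begin{problem}
Let $\Lambda$ be a lattice, or more generally a closed subgroup, of $G\times\wh G$. On which of the classical function spaces is there a single window $g$ such that $|V_gf(\Lambda)|$ determines every $f$ up to a global phase? When is the recovery Lipschitz, with one constant for the whole space?
\end{problem}

We treat two situations together:
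\begin{enumerate}
\item[(M)] $E_p$ is the modulation space $M^p(G)$, and samples are taken in $Z=G\times\wh G$;
\item[(L)] $E_p=L^p(G)$, and samples are taken in $Z=G\times\{0\}\simeq G$, so that only one frequency is used.
\end{enumerate}
In both cases $E_2=L^2(G)$. We write
$$\dist_p(f,h)=\min_{\tau\in\T}\|f-\tau h\|_{E_p},\qquad \Delta_g(f,h)=\big|\,|V_gf|-|V_gh|\,\big| .$$
A \emph{gauge} is an unbounded non-decreasing function $\vartheta:(0,\infty)\to[1,\infty)$ with $\vartheta(s^2)\le2\vartheta(s)$. The model is $\log(e+s)$, and there are gauges of arbitrarily slow growth. Let $\Lambda\subseteq Z$ be a closed subgroup with Haar measure $m$. For a function $u$ on $\Lambda$ with decreasing rearrangement $u^*$, put
$$\|u\|_{p,\vartheta}=\sup_{s>0}\frac{s^{1/p}\,u^*(s)}{\vartheta(s)} .$$
This is the weak $L^p$ quasi-norm corrected by the gauge. It is rearrangement invariant, and it is equivalent to a norm if $p>1$. On a lattice, the corresponding space contains $\ell^p$ and is contained in $\ell^r$ for every $r>p$.

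\begin{thmA}
In either case {\rm(M)} or {\rm(L)}, let $1\le p<2$, let $\Lambda$ be a closed non-compact subgroup of $Z$, and let $\vartheta$ be a gauge. There is a window $g\in\bigcap_{r>p}E_r\subseteq L^2(G)$ such that
\begin{equation}\label{eq:main}
c\,\dist_p(f,h)\le\|\Delta_g(f,h)\|_{p,\vartheta}\le C_p\dist_p(f,h)\qquad\text{for all }f,h\in E_p .
\end{equation}
Here $c>0$ is absolute and $C_p$ depends only on $p$. Given $\eps>0$, we may also require $\|V_gf\|_{L^2(\Lambda)}\le\eps\|f\|_2$ for all $f\in L^2(G)$. In case {\rm(L)}, $g$ is continuous and vanishes at infinity.
\end{thmA}

No density condition is imposed, and the constants do not depend on $G$ or $\Lambda$. For example, on $\R^d$ the numbers $|f*k(n)|$, $n\in\Z^d$, for one fixed filter $k$, determine every $f\in L^p(\R^d)$ stably in the sense of \eqref{eq:main}. Also, every lattice Gabor frame with window in $M^1(G)$ has arbitrarily small perturbations that are frames and satisfy an estimate of the form \eqref{eq:main} on $M^p(G)$ (Corollary \ref{cor:frames}).

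Our second result shows that, for modulation spaces, the range of $p$ and the decay of the window cannot be improved. Let $p'$ be the conjugate exponent. The natural class of windows for $M^p$ is its dual $M^{p'}$. By a \emph{function norm} on a Borel set $S$ we mean a monotone, homogeneous and countably subadditive functional $\|\cdot\|_Y$ on the non-negative Borel functions on $S$. All weighted Lebesgue, Orlicz and Marcinkiewicz norms are of this kind.

\begin{thmB}
Let $1\le p<\infty$ and $g\in M^{p'}(G)$. Suppose that also $g\in M^p(G)$, which is automatic if $p\ge2$.
\begin{enumerate}
\item If $\Lambda$ is a proper closed subgroup of $G\times\wh G$, then $|V_gf(\Lambda)|$ does not determine every $f\in M^p(G)$ up to a global phase.
\item There is no Borel set $S\subseteq G\times\wh G$ with a function norm such that $\|\Delta_g(f,h)\|_Y\asymp\dist_p(f,h)$ for all $f,h\in M^p(G)$.
\end{enumerate}
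\end{thmB}

Thus, for $1<p<\infty$ and a proper closed non-compact subgroup $\Lambda$, three conditions are equivalent: some window in $M^{p'}$ gives uniqueness on $M^p$; some such window gives a bi-Lipschitz estimate in a function norm; and $p<2$. Part (1) of Theorem B is an adaptation of the argument of \cite{GL1,GL2,ACNPV}. The new point in part (2), compared with \cite{AG}, is that compactly supported functions need not be dense in the data space.

It is this lack of density that makes Theorem A compatible with \cite{AG}. The lower bound in \eqref{eq:main} is carried by the tail of the data. In particular, Theorem A is not an estimate in the $\ell^2$ norm, and its window is not explicit.

We add two complements. First, uniqueness below the exponent $2$ is typical. A Baire generic $g\in L^2(\R^d)$ does phase retrieval in $\bigcup_{p<2}M^p(\R^d)$ on \emph{every} lattice (Theorem \ref{thm:generic}). This union contains each $f\in L^2$ for which $|t|^\delta f$ and $|\xi|^\delta\wh f$ are square integrable for some $\delta>0$. Second, if $G$ is neither compact nor discrete, a uniform estimate on all of $L^2(G)$ holds for a window of modulus one, provided that all frequencies are measured (Theorem \ref{thm:L2}).

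As in \cite{ACNPV}, we place random pieces of the window at distant positions. Stable random variables show that a given pair of signals can be separated by a large number of windows. The main difficulty is to merge these into one window, with a bound on all of $\Lambda$ that does not depend on their number. This is possible because $p<2$.

Section \ref{sec:prelim} fixes the notation. Section \ref{sec:tools} constructs and merges the windows, and Section \ref{sec:proof} contains the proof of Theorem A. Generic windows are studied in Section \ref{sec:generic}. Section \ref{sec:limits} is devoted to Theorem B and to $L^2(G)$.

\section{Preliminaries}\label{sec:prelim}

We refer to \cite{HR,Rudin} for LCA groups. Haar measures on $G$ and $\wh G$ are normalized so that the Fourier transform is unitary. Put $\pi(x,\xi)f(t)=\langle t,\xi\rangle f(t-x)$ and $\calR f(t)=f(-t)$, so that $V_gf(z)=\langle f,\pi(z)g\rangle$.

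By the structure theorem, $G\simeq\R^d\times G_0$, where $G_0$ has a compact open subgroup. Let $\phi$ be the tensor product of the Gaussian and the indicator function of this subgroup, normalized in $L^2(G)$. The modulation space $M^p=M^p(G)$ is defined by the norm $\|f\|_{M^p}=\|V_\phi f\|_{L^p(G\times\wh G)}$. We use the following standard facts \cite{Fei,FG}. The spaces $M^p$ increase with $p$ and are invariant under $\pi(z)$ and $\calR$, and $M^2=L^2(G)$. The adjoint $V_\phi^*$ is bounded from $L^p(G\times\wh G)$ to $M^p$. If $p<\infty$, $(z_b)$ is uniformly discrete, $O$ is compact and $g_0\in M^1$, then
\begin{equation}\label{eq:coorbit}
\sum_b\sup_{z_b+O}|V_{g_0}f|^p\le C\|f\|_{M^p}^p,\qquad
\Big\|\sum_bc_b\,\pi(z_b)\phi\Big\|_{M^p}\le C\|c\|_{\ell^p}.
\end{equation}

We now write (M) and (L) in a common form. Let $\omega:Z\times Z\to\T$ be a continuous bicharacter. For functions $F,\kappa$ on $Z$ and $\lambda\in Z$, define
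$$S_\lambda F(z)=\omega(\lambda,z)F(z+\lambda),\qquad T_\kappa F(\lambda)=\int_Z\kappa(z)\,S_\lambda F(z)\,dz .$$
In case (L) we take $\omega=1$, $F=f$ and $g_\kappa=\overline\kappa$. In case (M) we take $\omega((x,\xi),(y,\eta))=\langle x,\eta\rangle$, $F=V_\phi f$ and $g_\kappa=V_\phi^*\overline\kappa$; then $S_\lambda F=V_\phi(\pi(\lambda)^*f)$. In both cases, for $1\le p\le 2$, $f\in E_p$ and $\kappa\in L^2(Z)\cap\calC_0(Z)$,
\begin{equation}\label{eq:dictionary}
V_{g_\kappa}f=T_\kappa F\ \text{ on }Z,\qquad \|f\|_{E_p}=\|F\|_p,\qquad\|g_\kappa\|_{E_r}\le C\|\kappa\|_r .
\end{equation}
We also write $\dist_p$ for the distance modulo $\T$ in $L^p(Z)$ and in $\ell^p$.

Put $\kappa^x(z)=\omega(x,z-x)\kappa(z-x)$ and $U_xu(\lambda)=\omega(\lambda,x)u(\lambda+x)$. A change of variables gives
\begin{equation}\label{eq:cov}
T_{\kappa^x}=U_xT_\kappa,\qquad U_xU_y=\omega(x,y)U_{x+y}.
\end{equation}
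For $x\in\Lambda$, the operator $U_x$ acts on functions on $\Lambda$ and preserves the distribution of their modulus. If $\kappa$ is supported in a compact set $L$, Schur's test gives
\begin{equation}\label{eq:schur}
\|T_\kappa F\|_{L^r(\Lambda)}\le C_{L}\|\kappa\|_\infty\|F\|_r,\qquad1\le r\le\infty,
\end{equation}
because $m(\Lambda\cap(z-L))\le m(\Lambda\cap(L-L))$ for all $z\in Z$.

For a function $u$ on $\Lambda$ we use $u^*(s)=\inf\{t\ge0:m\{|u|>t\}\le s\}$ and
$$[u]_p=\sup_{t>0}t\,m\{|u|>t\}^{1/p}=\sup_{s>0}s^{1/p}u^*(s).$$
Recall that $(u+v)^*(2s)\le u^*(s)+v^*(s)$. Hence $[\,\cdot\,]_p$ and $\|\cdot\|_{p,\vartheta}$ satisfy the triangle inequality up to a factor $2$. If $p>1$, replacing $u^*(s)$ by $\frac1s\int_0^su^*$ turns $\|\cdot\|_{p,\vartheta}$ into a function norm and changes it by a factor of at most $p'$.

Finally, we need a known Gaussian estimate; see \cite{XXX} for the role of the constant $1-\pi/4$ in phase retrieval. For a complex Hilbert space, let $v\mapsto\gamma(v)$ be the linear, circularly symmetric Gaussian process with $\E\,\gamma(v)\overline{\gamma(w)}=\langle v,w\rangle$.

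\begin{lemma}\label{lem:gauss}
Let $D=\big||\gamma(v)|-|\gamma(w)|\big|$ and $\delta=\min_{\tau\in\T}\|v-\tau w\|$. Then
$$\E D^2\ge(1-\pi/4)\,\delta^2\qquad\text{and}\qquad\PP(D\ge\delta/4)\ge1/200 .$$
\end{lemma}

\begin{proof}
We may assume $\langle v,w\rangle\ge0$, so that $\delta=\|v-w\|$. The variance of $|\gamma(v)|$ is $(1-\pi/4)\|v\|^2$. By the Hermite expansion (Gebelein's inequality), the covariance of $|\gamma(v)|$ and $|\gamma(w)|$ is at most $(1-\pi/4)\langle v,w\rangle$. So the variance of their difference is at least $(1-\pi/4)\delta^2$, which proves the first claim. Since $\E D^4\le\E|\gamma(v-w)|^4=2\delta^4$, the second follows from the Paley--Zygmund inequality.
\end{proof}

\section{Main tools: stable random vectors and merging of windows}\label{sec:tools}

In this section and the next, $1\le p<2$ and $\Lambda$ is a closed non-compact subgroup of $Z$. The functions $T_\kappa F$ are regarded as functions on $\Lambda$.

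\subsection{Separating two signals with many windows}

Spans of stable random variables were used for phase retrieval in \cite{FOPT}. We need a finite, complex version with a weak-type upper bound. Write $\xi\cdot v=\sum_j\xi_jv_j$.

\begin{lemma}\label{lem:stable}
There is an absolute constant $c_1>0$ with the following property. For every $J$ there are $n$ and $\xi^1,\dots,\xi^n\in\C^J$ such that, for all $v,w\in\C^J$ and $t>0$,
\begin{enumerate}
\item[(a)] $\#\{i:|\xi^i\cdot v|>t\}\le3n\,t^{-p}\|v\|_p^p$;
\item[(b)] $\#\big\{i:\big||\xi^i\cdot v|-|\xi^i\cdot w|\big|\ge c_1\dist_p(v,w)\big\}\ge n/1000$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\alpha_1,\dots,\alpha_J$ be positive stable variables with $\E e^{-s\alpha_j}=e^{-s^{p/2}}$, and let $\gamma_1,\dots,\gamma_J$ be standard complex Gaussians, all independent. Put $\xi=(\alpha_j^{1/2}\gamma_j)_j$ and $\|v\|_\alpha^2=\sum_j\alpha_j|v_j|^2$. Laplace transforms show that $\|v\|_\alpha$ has the law of $\|v\|_p\,\alpha_1^{1/2}$. Hence $\xi\cdot v$ has the law of $\|v\|_p\,\alpha_1^{1/2}\gamma_1$. Both $\E(1-e^{-\alpha_1/t^2})$ and $\E(1-e^{-\alpha_1|\gamma_1|^2/t^2})$ are at most $t^{-p}$. For $\|v\|_p=1$, Markov's inequality therefore gives
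\begin{equation}\label{eq:tails}
\PP(|\xi\cdot v|>t)\le2t^{-p},\quad\PP(\|v\|_\alpha>t)\le2t^{-p},\quad\PP(\|v\|_\alpha<t)\le e^{1-t^{-p}} .
\end{equation}

Fix $v,w$ and let $V$ be their span, with the $\ell^p$ norm. Applying \eqref{eq:tails} to an Auerbach basis of $V$, with $t=16$, we see that $\|\cdot\|_\alpha\le32\|\cdot\|_p$ on $V$ with probability at least $3/4$. For $0<\delta<1$, the unit sphere of $V$ has a $(\delta/64)$-net with at most $(192/\delta)^4$ points. If $\delta$ is a small absolute constant, then $\|\cdot\|_\alpha\ge\delta$ on this net with probability at least $3/4$. Thus $\|\cdot\|_\alpha\ge\frac\delta2\|\cdot\|_p$ on $V$ with probability at least $1/2$. Conditioning on $\alpha$ and using Lemma \ref{lem:gauss}, we get
$$\PP\Big(\big||\xi\cdot v|-|\xi\cdot w|\big|\ge c_1\dist_p(v,w)\Big)\ge\frac1{400},\qquad c_1=\delta/8 .$$

Choose $R$ with $\PP(\|\xi\|_{p'}>R)\le1/1000$, and replace $\xi$ by $0$ on this event. The first estimate in \eqref{eq:tails} is preserved, and the last probability remains at least $3/2000$. For $t\ge0$, the condition $||a|-|b||\ge t$ is equivalent to
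$$|a|^2+|b|^2\ge t^2\quad\text{and}\quad(|a|^2+|b|^2-t^2)^2\ge4|a|^2|b|^2 .$$
So each event in (a) and (b) is described by at most two polynomial inequalities of degree at most $4$ in $\xi\in\R^{2J}$. Such sets form a Vapnik--Chervonenkis class, on which the law of large numbers holds uniformly \cite[Sections 2.4 and 2.6]{VW}. Hence there is a sample $\xi^1,\dots,\xi^n$, with $\|\xi^i\|_{p'}\le R$, for which the frequency of every such event is within $\min(R^{-p},1/2000)$ of its probability. This gives (b), and it gives (a) when $t<R\|v\|_p$. When $t\ge R\|v\|_p$ the set in (a) is empty.
\end{proof}

\begin{proposition}\label{prop:many}
Let $F,H\in\calC_c(Z)$ with $\delta=\dist_p(F,H)>0$. There are $\kappa_1,\dots,\kappa_n\in\calC_c(Z)$ and $\mu>0$ such that
\begin{enumerate}
\item[(a)] $\sum_im\{|T_{\kappa_i}\Phi|>t\}\le6\mu\,t^{-p}\|\Phi\|_p^p$ for all $\Phi\in L^p(Z)$ and $t>0$;
\item[(b)] $\sum_im\big\{\big||T_{\kappa_i}F|-|T_{\kappa_i}H|\big|\ge c_1\delta/2\big\}\ge\mu/1000$.
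\end{enumerate}
\end{proposition}

\begin{proof}
Let $L$ be a compact neighbourhood of $L_0=\supp F\cup\supp H$, and put $C=\Lambda\cap(L-L)$. By the F{\o}lner property \cite[Theorem 2.6.7]{Rudin}, there is a compact $B\subseteq\Lambda$ with $m(B)>0$ and $m(B+C)\le2m(B)$. Choose non-zero continuous functions $\rho_1,\dots,\rho_J\ge0$, supported in $L-B$, whose sum is at most $1$ and equals $1$ on $L_0-B$. Define
$$P\Phi=\Big(\|\rho_j\|_1^{1/p-1}\int_Z\rho_j\Phi\Big)_{j\le J}\in\C^J .$$
By H\"older's inequality, $\|P\Phi\|_p\le\|\Phi\|_{L^p(L-B)}$. For each $z\in Z$, the set $\{\lambda\in\Lambda:z-\lambda\in L-B\}$ equals $(\Lambda\cap(z-L))+B$, so it lies in a translate of $B+C$. Fubini's theorem now yields
\begin{equation}\label{eq:folner}
\int_\Lambda\|PS_\lambda\Phi\|_p^p\,dm(\lambda)\le2m(B)\|\Phi\|_p^p .
\end{equation}

The functions $\Phi=S_\lambda(F-\tau H)$, with $\lambda\in B$ and $\tau\in\T$, are uniformly equicontinuous and supported in $L_0-B$. If $\Phi_j$ is the $\rho_j$-weighted mean of such a function, then
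$$\|P\Phi\|_p^p=\sum_j\int\rho_j|\Phi_j|^p\quad\text{and}\quad\|\Phi\|_p^p=\sum_j\int\rho_j|\Phi|^p .$$
Taking the supports of the $\rho_j$ small enough, we get $\|P\Phi\|_p\ge\|\Phi\|_p-\delta/2$ for all of them. Thus
\begin{equation}\label{eq:discretized}
\dist_p(PS_\lambda F,PS_\lambda H)\ge\delta/2,\qquad\lambda\in B .
\end{equation}
Take $\xi^1,\dots,\xi^n$ from Lemma \ref{lem:stable}. Put $\kappa_i=\sum_j\xi^i_j\|\rho_j\|_1^{1/p-1}\rho_j$ and $\mu=n\,m(B)$, so that $T_{\kappa_i}\Phi(\lambda)=\xi^i\cdot PS_\lambda\Phi$. Both claims follow by integrating Lemma \ref{lem:stable} in $\lambda$ and using \eqref{eq:folner} and \eqref{eq:discretized}.
\end{proof}

\subsection{Merging many windows into one}

We will add up $N$ disjoint translates of each $\kappa_i$, with random signs. The $L^2$ bound for this operation grows with $n$. For exponents below $2$ this dependence disappears once $N$ is large, as the next lemma shows. Its proof follows the interpolation argument of Stein and Tomas \cite{Tomas}. Fix $q=(p+2)/2$, so that $p<q<2$.

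\begin{lemma}\label{lem:matrix}
Given $n$, the following holds for all large $N$. Let $A$ be a set of $N$ elements in an abelian group, and let $c(i,a,b)\in\T$ for $i\le n$ and $a,b\in A$. There are signs $\eps_{i,a}$ such that the matrix $\sfM:\C^{\{1,\dots,n\}\times(A+A)}\to\C^A$ given by
$$(\sfM w)(b)=\sum_{i\le n}\sum_{a\in A}\eps_{i,a}\,c(i,a,b)\,w(i,a+b)$$
satisfies $\|\sfM\|_{2\to2}\le N^{1/2}\log N$ and, for every $w$,
\begin{equation}\label{eq:modular}
\sum_{b\in A}\min\big(|\sfM w(b)|,1\big)^2\le2N\sum_{i,y}\min\big(|w(i,y)|,1\big)^q .
\end{equation}
\end{lemma}

\begin{proof}
Choose the signs independently and uniformly. Then $\sfM$ is a Rademacher sum of $nN$ contractions, each with $N$ rows and at most $nN^2$ columns. The tail bound for matrix Rademacher series \cite{Tropp} gives
$$\PP(\|\sfM\|_{2\to2}\ge t)\le(N+nN^2)\,e^{-t^2/(2nN)} .$$
Write $\sfM^*\sfM=\mathsf D+\mathsf E$, where $\mathsf D$ is the diagonal part. The entries of $\mathsf D$ lie in $[0,N]$. For $(i,y)\ne(i',y')$, the corresponding entry of $\mathsf E$ is a sum, over at most $N$ values of $b$, of unimodular multiples of $\eps_{i,y-b}\,\eps_{i',y'-b}$. It has mean zero, it involves at most $2N$ signs, and each sign occurs in at most two terms. By the bounded differences inequality, its modulus exceeds $t$ with probability at most $4e^{-t^2/(32N)}$.

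Take $t=N^{1/2}\log N$. For large $N$, a union bound gives signs with $\|\sfM\|_{2\to2}\le t$ and $\|\mathsf E\|_{1\to\infty}\le t$. Then also $\|\mathsf E\|_{2\to2}\le2N\log^2N$, and the Riesz--Thorin theorem shows that
$$\|\mathsf E\|_{q\to q'}\le2N^{3/2-1/q}\log^2N\le N$$
for large $N$, because $q<2$. Consequently
$$\|\sfM w\|_2^2\le N\|w\|_2^2+N\|w\|_q^2\le2N\|w\|_q^2 .$$
If the sum on the right of \eqref{eq:modular} is at least $1$, the inequality is trivial. Otherwise that sum equals $\|w\|_q^q<1$, and we use $\|w\|_q^2\le\|w\|_q^q$.
\end{proof}

If $\Lambda$ contains a discrete copy of $\Z$, the translates can be placed along an arithmetic progression. In general we use the following substitute.

\begin{lemma}\label{lem:progressions}
Let $C\subseteq Z$ be compact. There are arbitrarily large $N$ with the following property. For every neighbourhood $O$ of $0$ there are a subset $A\ni0$ of an abelian group, with $\#A=N$ and $\#(A+A)\le2N$, and points $x_y\in\Lambda$, $y\in A+A$, such that for $a,b\in A$,
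$$x_a+x_b-x_{a+b}\in O,\qquad\text{and}\qquad x_a-x_b\notin C\ \text{ if }a\ne b .$$
\end{lemma}

\begin{proof}
Suppose first that some $x\in\Lambda$ generates a subgroup that is not relatively compact. By Weil's lemma \cite[Theorem 9.1]{HR}, this subgroup is discrete. Replacing $x$ by a multiple, we may assume that $kx\notin C$ for all $k\ne0$. We take $A=\{0,\dots,N-1\}\subseteq\Z$ and $x_y=yx$.

Otherwise, the structure theorem shows that $\Lambda$ has a compact open subgroup with torsion quotient. Hence it has a compact open subgroup $K\supseteq C\cap\Lambda$, and $\Lambda/K$ is an infinite torsion group. If the orders of its elements are unbounded, we make the same choice as before, with $x$ of order at least $N$ modulo $K$.

In the remaining case $\Lambda/K$ contains an infinite direct sum of copies of $\Z/r\Z$ for some prime $r$. Let $y_1,y_2,\ldots\in\Lambda$ be lifts of its generators. Since $ry_j\in K$, we may pass to a subsequence along which $ry_j$ converges. The elements $y_j'=y_{2j}-y_{2j+1}$ are still independent of order $r$ modulo $K$, and $ry_j'\to0$. Take $A=(\Z/r\Z)^k$ and $x_a=\sum_{j=1}^ka_jy'_{j_0+j}$, with $0\le a_j<r$. Then $x_a-x_b\notin K$ for $a\neq b$. Moreover, $x_a+x_b-x_{a+b}$ is a sum of at most $k$ elements $ry_j'$ with $j>j_0$, so it lies in $O$ when $j_0$ is large.
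\end{proof}

We can now merge the windows. The averaging over $b$ below is the transference method of Coifman and Weiss \cite{CW}.

\begin{proposition}\label{prop:one}
Let $F,H\in\calC_c(Z)$ with $\delta=\dist_p(F,H)>0$. There are $\mu,\Theta>0$ such that, for arbitrarily large $N$, some $\kappa\in\calC_c(Z)$ satisfies:
\begin{enumerate}
\item[(a)] $[T_\kappa\Phi]_p\le C_0\|\Phi\|_p$ for all $\Phi\in L^p(Z)$, where $C_0$ depends only on $p$;
\item[(b)] $m\big\{\big||T_\kappa F|-|T_\kappa H|\big|\ge\frac12c_1\delta\,(\mu N)^{-1/p}\big\}\ge\mu N/1000$;
\item[(c)] $\|\kappa\|_r\le\Theta N^{1/r-1/p}$ for $1\le r\le\infty$;
\item[(d)] $\|T_\kappa\|_{L^2(Z)\to L^2(\Lambda)}\le\Theta N^{1/2-1/p}\log N$.
\end{enumerate}
\end{proposition}

\begin{proof}
Take $\kappa_1,\dots,\kappa_n$ and $\mu$ from Proposition \ref{prop:many}. Let $L$ be a compact set containing the supports of all the functions $\kappa_i$, $T_{\kappa_i}F$ and $T_{\kappa_i}H$. Take $N$ from Lemma \ref{lem:progressions} with $C=L-L$, large enough for Lemma \ref{lem:matrix}.

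As $x\to0$ we have $\kappa_i^x\to\kappa_i$ uniformly, with supports in a fixed compact set. By \eqref{eq:cov} and \eqref{eq:schur}, there is a neighbourhood $O$ of $0$ such that
\begin{equation}\label{eq:error}
\|(U_x-I)T_{\kappa_i}\Phi\|_{L^r(\Lambda)}\le\frac{\mu^{1/p}}{nN}\,\|\Phi\|_r,\qquad x\in O\cap\Lambda,\quad r\in\{p,2\}.
\end{equation}
Let $A$ and $(x_y)$ correspond to this $O$. Since $\Lambda$ is not compact, we can choose $z_1,\dots,z_n\in\Lambda$ so that the differences of the $nN$ points $z_i+x_a$ lie outside $L-L$. By \eqref{eq:cov}, there are scalars $c(i,a,b)\in\T$ with
\begin{equation}\label{eq:almostrep}
U_{x_b}U_{z_i+x_a}=c(i,a,b)\,U_{z_i+x_{a+b}}\,U_{x_a+x_b-x_{a+b}} .
\end{equation}
Let $\eps_{i,a}$ and $\sfM$ be given by Lemma \ref{lem:matrix} for these scalars, and set
$$\kappa=(\mu N)^{-1/p}\sum_{i\le n}\sum_{a\in A}\eps_{i,a}\,\kappa_i^{z_i+x_a}.$$
The summands have disjoint supports, which gives (c). The contributions of the summand $(i,a)$ to $T_\kappa F$ and $T_\kappa H$ are supported in $L-z_i-x_a$. These sets are also disjoint, so (b) follows from Proposition \ref{prop:many}(b).

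For an arbitrary $\Phi$, put $u_i=T_{\kappa_i}\Phi$ and
$$u=(\mu N)^{1/p}\,T_\kappa\Phi=\sum_{i,a}\eps_{i,a}U_{z_i+x_a}u_i .$$
For $\lambda\in\Lambda$, define a vector $w_\lambda$ by $w_\lambda(i,y)=U_{z_i+x_y}u_i(\lambda)$. By \eqref{eq:error} and \eqref{eq:almostrep}, for each $b\in A$,
\begin{equation}\label{eq:transfer}
U_{x_b}u(\lambda)=(\sfM w_\lambda)(b)+e_b(\lambda),\qquad\|e_b\|_r\le\mu^{1/p}\|\Phi\|_r\quad(r=p,2).
\end{equation}
All the functions $|U_{x_b}u|$ have the distribution of $|u|$, and $\lambda\mapsto|w_\lambda(i,y)|$ has the distribution of $|u_i|$. Averaging over $b$, and using \eqref{eq:modular} and $\#(A+A)\le2N$, we obtain
\begin{align*}
\int_\Lambda\min(|u|,1)^2\,dm
&\le\frac2N\int_\Lambda\sum_b\min(|\sfM w_\lambda(b)|,1)^2\,dm(\lambda)+\frac2N\sum_b\|e_b\|_p^p\\
&\le8N\sum_i\int_\Lambda\min(|u_i|,1)^q\,dm+2\mu\|\Phi\|_p^p .
\end{align*}
By Proposition \ref{prop:many}(a),
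$$\sum_i\int_\Lambda\min(|u_i|,1)^q\,dm=\int_0^1qt^{q-1}\sum_im\{|u_i|>t\}\,dt\le\frac{6q}{q-p}\,\mu\|\Phi\|_p^p .$$
Hence $m\{|u|>1\}\le C_0^p\,\mu N\|\Phi\|_p^p$, with $C_0^p=2+48q/(q-p)$. Replacing $\Phi$ by its multiples gives (a). In the same way, \eqref{eq:transfer} gives
$$\|u\|_2^2\le4N\log^2N\sum_i\|u_i\|_2^2+2\mu^{2/p}\|\Phi\|_2^2 ,$$
and (d) follows from \eqref{eq:schur}.
\end{proof}

\section{Proof of Theorem A}\label{sec:proof}

We add up the kernels of Proposition \ref{prop:one} along a dense sequence of pairs. The gauge allows each kernel to outweigh all the previous ones.

\begin{proof}[Proof of Theorem A]
Let $(F_k,H_k)_{k\ge1}$ be pairs in $\calC_c(Z)$, with $\delta_k=\dist_p(F_k,H_k)>0$, such that every tail of the sequence is dense in $L^p(Z)\times L^p(Z)$. We apply Proposition \ref{prop:one} to each pair in turn, obtaining $\mu_k$, an integer $N_k$ and a kernel $\psi_k$. Put
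$$a_k=\vartheta(N_k),\qquad\sigma_k=N_k^{1-p/2},\qquad s_k=\mu_kN_k/3000,$$
and $a_0=N_0=1$. A gauge satisfies $\vartheta(N)\to\infty$ and $\vartheta(N)=O(\log N)$. So, by taking $N_k$ large enough, we can ensure that
\begin{enumerate}
\item[(i)] $a_k\ge4k\,a_{k-1}$ and $N_{k-1}^2<\sigma_k\le s_k\le N_k^2$;
\item[(ii)] $a_k\|\psi_k\|_{p'}\le2^{-k}\sigma_k^{-1/p}$;
\item[(iii)] $a_k\|\psi_k\|_r\le2^{-k}$ for $p+1/k\le r\le\infty$, and $a_k\|T_{\psi_k}\|_{2\to2}\le2^{-k}\eps$.
\end{enumerate}
For (ii), note that Proposition \ref{prop:one}(c) gives $\|\psi_k\|_{p'}\le\Theta_k\sigma_k^{-2/p}$, where $\Theta_k$ does not depend on $N_k$.

Set $\kappa=\sum_ka_k\psi_k$, $T=T_\kappa$ and $g=g_\kappa$. By (iii), $\kappa$ belongs to $\calC_0(Z)$ and to $L^r(Z)$ for all $r>p$, and $\|T\|_{2\to2}\le\eps$. In view of \eqref{eq:dictionary}, only \eqref{eq:main} remains to be proved.

Let $T^{(k)}=\sum_{j\le k}a_jT_{\psi_j}$, with $T^{(0)}=0$. We have
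\begin{equation}\label{eq:partial}
[T^{(k)}\Phi]_p\le4C_0a_k\|\Phi\|_p,\qquad\|(T-T^{(k)})\Phi\|_\infty\le2^{-k}\sigma_{k+1}^{-1/p}\|\Phi\|_p .
\end{equation}
The first bound follows by induction, since $2(C_0a_k+4C_0a_{k-1})\le4C_0a_k$. The second follows from (ii) and H\"older's inequality.

\emph{The upper bound.} If $\sigma_k\le s<\sigma_{k+1}$, then \eqref{eq:partial} gives
$$s^{1/p}(T\Phi)^*(s)\le(4C_0a_k+1)\|\Phi\|_p .$$
Let $j$ be the least integer with $2^j\ge2/(2-p)$. Then $N_k\le\sigma_k^{2^j}$, so $a_k\le2^j\vartheta(\sigma_k)\le2^j\vartheta(s)$. If $s<\sigma_1$, then $s^{1/p}(T\Phi)^*(s)\le\|\Phi\|_p$. Thus $\|T\Phi\|_{p,\vartheta}\le C_p\|\Phi\|_p$. The upper bound follows, because $\big||TF|-|TH|\big|\le|T(F-\tau H)|$ for every $\tau\in\T$.

\emph{The lower bound.} Let $F,H\in L^p(Z)$, and let $k\to\infty$ along a subsequence for which $(F_k,H_k)\to(F,H)$. Put
$$\Delta=\big||TF|-|TH|\big|,\qquad\Delta_k=\big||T_{\psi_k}F_k|-|T_{\psi_k}H_k|\big| .$$
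We have
$$TF-a_kT_{\psi_k}F_k=T^{(k)}(F-F_k)+T^{(k-1)}F_k+(T-T^{(k)})F,$$
and similarly for $H$. By \eqref{eq:partial} and (i), it follows that
$$a_k\Delta_k\le\Delta+e_k+\beta_k,$$
where $e_k$ is a function with $[e_k]_p=o(a_k)$ and $\beta_k=o(s_k^{-1/p})$ is a constant. Proposition \ref{prop:one}(b) gives a lower bound for $\Delta_k$ on a set of measure at least $3s_k$. Hence $s_k^{1/p}\Delta_k^*(2s_k)\ge c_1\delta_k/6000$, and
$$s_k^{1/p}\Delta^*(s_k)\ge a_ks_k^{1/p}\Delta_k^*(2s_k)-[e_k]_p-s_k^{1/p}\beta_k\ge a_k\Big(\frac{c_1\delta_k}{6000}-o(1)\Big).$$
Finally, $\vartheta(s_k)\le\vartheta(N_k^2)\le2a_k$, $s_k\to\infty$ and $\delta_k\to\dist_p(F,H)$. We conclude that
\begin{equation}\label{eq:limsup}
\limsup_{s\to\infty}\frac{s^{1/p}\Delta^*(s)}{\vartheta(s)}\ge\frac{c_1}{12000}\,\dist_p(F,H),
\end{equation}
which implies the lower bound in \eqref{eq:main}.
\end{proof}

Estimate \eqref{eq:limsup} says more than was claimed. If $\Delta_g(f,h)$ merely belongs to $L^p(\Lambda)$, then $f$ and $h$ already agree up to a global phase. It also allows us to perturb the window.

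\begin{corollary}\label{cor:frames}
Let $1\le p<2$, let $\vartheta$ be a gauge, and let $\Lambda\subseteq G\times\wh G$ be a lattice. Suppose that $g_0\in M^1$ and that $\{\pi(\lambda)g_0\}_{\lambda\in\Lambda}$ is a frame (respectively, a Riesz sequence) in $L^2(G)$. Then there are windows $g_1$, arbitrarily close to $g_0$ in $L^2(G)$, which generate a frame (respectively, a Riesz sequence) on $\Lambda$ and satisfy $\|\Delta_{g_1}(f,h)\|_{p,\vartheta}\asymp\dist_p(f,h)$ for all $f,h\in M^p$.
\end{corollary}

\begin{proof}
Equip $\Lambda$ with the counting measure and put $g_1=g_0+g$, with $g$ from Theorem A. The analysis operator of $g$ has norm at most $\eps$. Hence $\|g\|_2\le\eps$, and the frame or Riesz property is preserved when $\eps$ is small. By \eqref{eq:coorbit}, $V_{g_0}$ is bounded from $M^p$ to $\ell^p(\Lambda)$. This gives the upper bound. It also gives $\Delta_g(f,h)^*(2s)\le\Delta_{g_1}(f,h)^*(s)+O(s^{-1/p})$, so the lower bound follows from \eqref{eq:limsup}.
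\end{proof}

\section{Uniqueness for generic windows}\label{sec:generic}

If only uniqueness is wanted, most samples can be discarded, and the sampling set needs no group structure. The argument is then much shorter. It uses translations with well separated differences, a device employed in \cite{FOSZ} to construct frames of translates in $L^r(\R^d)$ for $r>2$. An earlier linear phenomenon with the same threshold is the completeness of integer translates in $L^r(\R)$, $r>2$, found by Atzmon and Olevskii \cite{AO}.

Let $\mathcal W=L^2(G)$ in case (M), and $\mathcal W=L^2(G)\cap\calC_0(G)$ in case (L).

\begin{theorem}\label{thm:generic}
Let $S\subseteq Z$ be a set that is not relatively compact. For all $g$ in a residual subset of $\mathcal W$, any $f,h\in\bigcup_{1\le p<2}E_p$ with $|V_gf|=|V_gh|$ on $S$ agree up to a global phase. If $G=\R^d$, there is a residual set of windows for which this holds for all lattices $S\subseteq Z$ simultaneously.
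\end{theorem}

\begin{proof}
Let $\mathcal S$ be either $\{S\}$ or, when $Z=\R^k$, the family of lattices whose generating matrices lie in a given compact subset of $GL_k(\R)$. Fix $p\in[1,2)$, $\psi\in\calC_c(Z)$ and $\eta>0$. Let $\mathcal B$ be the union of the unit balls of $E_r$, $1\le r\le p$. As before, $F,H$ are the functions on $Z$ that correspond to $f,h$. Let $\mathcal O$ be the set of $g\in\mathcal W$ such that $\sup_S\Delta_g(f,h)$ is bounded away from zero, uniformly over all $S\in\mathcal S$ and all $f,h\in\mathcal B$ with
\begin{equation}\label{eq:separated}
\Big|\int\psi F\Big|-\Big|\int\psi H\Big|\ge\eta .
\end{equation}
This set is open, since $|V_gf|\le C\|g\|_{\mathcal W}$ for $f\in\mathcal B$.

It is enough to show that $\mathcal O$ is dense. Indeed, two linear functionals with the same modulus differ by a global phase. So every pair $f,h$ that does not differ by a global phase satisfies \eqref{eq:separated}, after scaling and possibly interchanging $f$ and $h$, with $(p,\psi,\eta)$ in a fixed countable set. Moreover, $GL_k(\R)$ is $\sigma$-compact.

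The windows $g_{\kappa_0}$ with $\kappa_0\in\calC_c(Z)$ are dense in $\mathcal W$. Fix one of them. Choose a compact neighbourhood $O$ of $0$ such that $|T_\psi F(x)-T_\psi F(0)|\le\eta/4$ for $x\in O$ and $f\in\mathcal B$. Let $L$ be a symmetric compact set containing $(\supp\kappa_0\cup\supp\psi)+O$. We claim that there is $\beta>0$ such that, for all large $N$, we can find $z_0=0,z_1,\dots,z_N\in Z$ with two properties:
\begin{enumerate}
\item[(a)] the sets $L+z_j-z_i$, $0\le i<j\le N$, are pairwise disjoint;
\item[(b)] every $S\in\mathcal S$ meets at least $\beta N$ of the sets $z_j+O$, $1\le j\le N$.
\end{enumerate}

For a single set $S$, we choose $z_j\in S$ inductively, avoiding a compact set at each step. For lattices, suppose that $O$ contains the ball $B(0,2\rho)$. Take $R$ so large that, for each $S\in\mathcal S$, every ball of radius $R$ contains a ball of radius $\rho$ centred in $S$. The greedy algorithm gives integers $0=b_0<\dots<b_N=O(N^3)$ with distinct differences. For $j\ge1$ put $z_j=b_jv+y_j$, where the $y_j$ are independent and uniform in $B(0,R)$, and $v$ is a fixed vector with $|v|>4R+\operatorname{diam}L$. Then (a) holds. For a fixed lattice, the events that $z_j$ lies within $\rho$ of it are independent, with probability at least $2\beta=(\rho/R)^k$. By Hoeffding's inequality, at least $\beta N$ of them occur, except with probability $e^{-2\beta^2N}$. So this can be arranged simultaneously on an $N^{-4}$-net of generating matrices, which has polynomial size. Passing to a nearest matrix of the net moves lattice points of norm $O(N^3)$ by $O(1/N)$, and (b) follows.

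Let $q=(p+2)/2$ and $t=N^{-1/q}$, and set
$$\kappa=\kappa_0+t\sum_{j=1}^N\psi^{-z_j}.$$
The terms of the sum have disjoint supports and $q<2$. Hence $\kappa\to\kappa_0$ in $L^2$ and uniformly, and so $g_\kappa\to g_{\kappa_0}$ in $\mathcal W$.

Let $f,h\in\mathcal B$ satisfy \eqref{eq:separated}, with $\|F\|_r\le1$, and let $\lambda=z_j+x$ with $x\in O$. By \eqref{eq:cov}, the contribution of $t\psi^{-z_j}$ to $T_\kappa F(\lambda)$ has modulus $t|T_\psi F(x)|$. By H\"older's inequality, the rest of $\kappa$ contributes at most $C\|F\|_{L^r(\Omega_j)}$, where
$$\Omega_j=\bigcup_{i\ne j}(L+z_j-z_i)$$
and $C$ is independent of $N$ and $r$. By (a), each point of $Z$ lies in at most two of the sets $\Omega_j$. So the last contribution exceeds $t\eta/8$ for at most $O(t^{-p})=o(N)$ indices $j$, uniformly in $f$. The same applies to $h$. By (b), for large $N$ every $S\in\mathcal S$ therefore contains a point $\lambda$ with
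$$|T_\kappa F(\lambda)|-|T_\kappa H(\lambda)|\ge t\Big(\eta-\frac\eta2-\frac\eta4\Big)=\frac{t\eta}4 .$$
Thus $g_\kappa\in\mathcal O$.
\end{proof}

Since $L^2(K)\subseteq L^1(G)$ for compact $K$, case (L) also answers the Problem of \cite{ACNPV} in every non-compact second countable LCA group. Any infinite uniformly discrete set of positions and the single frequency $0$ suffice, and the window does not depend on $K$.

\section{Limitations for $p\ge2$}\label{sec:limits}

Both obstructions appear as soon as the window belongs to the signal space.

\begin{proof}[Proof of Theorem B]
We may assume $g\ne0$. Note that $g\in M^p\cap M^{p'}\subseteq L^2(G)$.

(1) The commutator of time-frequency shifts identifies $G\times\wh G$ with its dual. Since $\Lambda$ is closed and proper, there is $w\ne0$ such that $\pi(w)$ commutes with $\pi(\lambda)$ for all $\lambda\in\Lambda$. For every $z$, the operator $(\pi(z)\calR)^2=\pi(z)\pi(-z)$ is scalar. Let $W$ be a unimodular multiple of $\pi(w)$ with $(W\calR)^2=I$, and put $P_\lambda=\pi(\lambda)^*\calR$. Then $P_\lambda W=W^{-1}P_\lambda$, so
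$$(WP_\lambda)^2=P_\lambda^2=\alpha_\lambda^2I\quad\text{for some }\alpha_\lambda\in\T .$$
The unitary involutions $\overline{\alpha_\lambda}P_\lambda$ and $\overline{\alpha_\lambda}WP_\lambda$ are self-adjoint. Hence
$$V_g(\calR g)(\lambda)=\langle P_\lambda g,g\rangle\quad\text{and}\quad V_g(W\calR g)(\lambda)=\langle WP_\lambda g,g\rangle$$
both lie in $\alpha_\lambda\R$. It follows that the STFTs of the two functions $\calR g\pm iW\calR g\in M^p$ have the same modulus on $\Lambda$. If $\calR g$ and $W\calR g$ are linearly independent, we are done. Otherwise $Wg=\tau g$ for some $\tau\in\T$. As $W$ is not scalar, there is $f_0\in M^1$ with $f=(W-\tau)f_0\ne0$. Then $V_gf$ vanishes on $\Lambda$, so $f$ cannot be told apart from $0$.

(2) Suppose that such a set and norm exist. Taking $h=0$ gives $\||V_gf|\|_Y\le C\|f\|_{M^p}$. Let $u=|V_g\phi|$, so that $u(z)=|V_\phi g(-z)|$. Choose $\eta>0$ and a compact set $O$ with non-empty interior on which $u\ge\eta$. Take a uniformly discrete family $(z_b)$ such that the sets $z_b+O$ cover $G\times\wh G$, and put
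$$\|v\|_\#=\Big(\sum_b\sup_{z_b+O}|v|^p\Big)^{1/p}.$$
Translations are uniformly bounded in this norm. Since $g\in M^p$, \eqref{eq:coorbit} gives $\|u\|_\#<\infty$.

We claim that $\|v\|_Y\le C\|v\|_\#$ for all $v\ge0$. Let $c_b=\sup_{z_b+O}v$, and assume $c\in\ell^p$. Split the indices into finite sets $I_k$ with $\sum_k\|c\|_{\ell^p(I_k)}\le2\|c\|_{\ell^p}$. Put $f_k=\sum_{b\in I_k}\eps_bc_b\,\pi(z_b)\phi$, with independent random signs $\eps_b$. If $b\in I_k$ and $z\in z_b+O$, then
$$\E|V_gf_k(z)|\ge c_b\,u(z-z_b)\ge\eta\,v(z).$$
So $\eta v\le\sum_k\E|V_gf_k|$ everywhere, and each expectation is a finite average. The claim now follows from countable subadditivity and \eqref{eq:coorbit}.

Consider $f_\pm=\phi\pm\pi(w)\phi$, and let $w\to\infty$ in the non-compact group $G\times\wh G$. Then $\dist_p(f_+,f_-)$ stays bounded away from zero. On the other hand, if $L$ is compact and $w\notin L-L$, then
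$$\Delta_g(f_+,f_-)\le2\min\big(u,u(\cdot-w)\big)\le2u\mathbf 1_{L^c}+2(u\mathbf 1_{L^c})(\cdot-w).$$
Since $\|u\mathbf 1_{L^c}\|_\#$ is small for large $L$, the claim gives $\|\Delta_g(f_+,f_-)\|_Y\to0$. This is a contradiction.
\end{proof}

For $L^2(G)$, Theorem B still allows windows that are not square integrable, such as the bounded random windows in \cite{ACNPV}. If $g$ is bounded and $f\in L^2(G)$, then $V_gf(x,\cdot)$ is a well-defined element of $L^2(\wh G)$, although it has no pointwise values. With such data a uniform estimate is again possible.

\begin{theorem}\label{thm:L2}
Suppose that $G$ is not discrete and that $\Lambda\subseteq G$ is a set that is not relatively compact. There are a continuous $g:G\to\T$ and points $x_k\in\Lambda$ such that, for all $f,h\in L^2(G)$,
\begin{align*}
\sqrt{1-\pi/4}\,\dist_2(f,h)&\le\lim_{k\to\infty}\|\Delta_g(f,h)(x_k,\cdot)\|_{L^2(\wh G)}\\
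&\le\sup_{x\in\Lambda}\|\Delta_g(f,h)(x,\cdot)\|_{L^2(\wh G)}\le\dist_2(f,h).
\end{align*}
\end{theorem}

\begin{proof}
The last inequality follows from Plancherel's theorem. For measurable $\chi:G\to\T$, put
$$D_\chi(f,h)=\big\||\wh{\chi f}|-|\wh{\chi h}|\big\|_2,\qquad D(f,h)=\Big(\E\big(|\gamma(f)|-|\gamma(h)|\big)^2\Big)^{1/2}.$$
Both quantities are $1$-Lipschitz in $f$ and in $h$.

Every neighbourhood of $0$ contains a Borel set $Q$ of positive measure such that countably many translates $y_j+Q$ partition $G$. Indeed, a compact open subgroup of $G_0$ has arbitrarily small closed subgroups whose quotient is the product of a torus and a finite group. We take for $Q$ the product of a small half-open cube in $\R^d$ with the preimage of a small half-open cube that tiles this torus. As $G$ is not discrete, the measure $|Q|$ tends to zero as $Q$ shrinks.

Let $\chi=\sum_j\zeta_j\mathbf 1_{y_j+Q}$, where the $\zeta_j$ are independent and uniform on $\T$. Given $f,h\in\calC_c(G)$, let $\tilde f=\sum_jf(y_j)\mathbf 1_{y_j+Q}$ and $f_j=|Q|^{1/2}f(y_j)$, and similarly for $h$. Then
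$$\wh{\chi\tilde f}(\xi)=\wh{\mathbf 1_Q}(\xi)\sum_j\zeta_j\overline{\langle y_j,\xi\rangle}f(y_j).$$
By the rotation invariance of the $\zeta_j$ and Plancherel's theorem,
$$\E\,D_\chi(\tilde f,\tilde h)^2=\E\Big(\Big|\sum_j\zeta_jf_j\Big|-\Big|\sum_j\zeta_jh_j\Big|\Big)^2 .$$
As $Q$ shrinks, $\tilde f\to f$ and $\tilde h\to h$ in $L^2(G)$, and $\max_j(|f_j|+|h_j|)\to0$. The sums have bounded fourth moments, so the right side tends to $D(f,h)^2$ by the central limit theorem. Moreover, $D_\chi(\tilde f,\tilde h)$ is a function of finitely many $\zeta_j$, with Euclidean Lipschitz constant at most $\max|f_j|+\max|h_j|$. By the Poincar\'e inequality on the torus, its variance tends to zero. Therefore $D_\chi(f,h)\to D(f,h)$ in probability.

Fix a sequence of pairs in $\calC_c(G)$ that is dense in $L^2(G)\times L^2(G)$. For each $k$ there is a unimodular $\chi_k$ with $|D_{\chi_k}-D|<1/k$ on the first $k$ pairs. By Lusin's theorem we may take $\chi_k=e^{-i\theta_k}$, with $\theta_k\in\calC_c(G)$ real. Let $L_k$ be a compact set containing the supports of $\theta_k$ and of the first $k$ pairs. Choose $x_k\in\Lambda$ so that the sets $L_k-x_k$ are disjoint and form a locally finite family, and put
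$$g=\exp\Big(i\sum_k\theta_k(\cdot+x_k)\Big).$$
Then $\overline{g(\cdot-x_k)}=\chi_k$ on $L_k$. Hence $\|\Delta_g(f,h)(x_k,\cdot)\|_2\to D(f,h)$ for the pairs of our sequence, and by the Lipschitz property for all pairs. Lemma \ref{lem:gauss} completes the proof.
\end{proof}

The gauge in Theorem A may grow as slowly as we wish, but our proof needs it to be unbounded. We leave the following open.

\begin{question}
Let $1\le p<2$ and let $\Lambda\subseteq\R^{2d}$ be a lattice. Is there a window $g$ such that $[\Delta_g(f,h)]_p\asymp\dist_p(f,h)$ for all $f,h\in M^p(\R^d)$?
\end{question}

\end{document}
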